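# Trading Observations for Centers in Clustering Uncertain Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a data item is known only through a distribution, a clustering can be protected against it in two ways. We can open more centers, or we can observe the item before choosing them. For the probabilistic $k$-center problem, Guha and Munagala match the best adaptive policy with $k$ centers and $C$ observations, up to a constant factor, using $2k$ centers and $O(C)$ observations. We ask at what rate one resource can be exchanged for the other.

For the unassigned version the answer is a hyperbola. If $ab\ge kC$, then $k+a$ centers and $C+b$ observations give an approximation ratio that is an absolute constant, in polynomial time and with all observations made in one batch. Thus $(1+1/\epsilon)C$ observations suffice for $(1+\epsilon)k$ centers. With any smaller constant in place of $1+1/\epsilon$, no finite ratio is possible. This holds unconditionally for non-adaptive policies when $\epsilon<1$, and under the Small Set Expansion Hypothesis for all polynomial-time policies and all $\epsilon$. In the assigned version, neither resource has to be increased.

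The main tool is an exchange property of primal-dual solutions, which lets one fixed set of observations stand in for every set that an adaptive policy might choose.

**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]

**General Terms:** Approximation algorithms, Clustering, Adaptivity

## 1. INTRODUCTION

Uncertainty in a database can often be removed at a price. A sensor can be polled again, and an extracted record can be checked by hand. A system that can afford only a few such observations has to decide where to spend them. It would also prefer to issue them in parallel, without waiting for one answer before choosing the next question.

In this paper we study these decisions for probabilistic $k$-center clustering, introduced by Cormode and McGregor [5]. The input is a set of independent random nodes in a metric space, and the cost is the expected largest distance from a node to its center. In the *assigned* version each node is tied to a center in advance. In the *unassigned* version it uses whichever center turns out to be closest.

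Guha and Munagala [9] gave constant factor approximations for both versions. They also considered policies that adaptively observe $C$ nodes before opening $k$ centers. Their approximation sets aside $O(C)$ outliers and observes them. It then spends $k$ centers on the observed nodes and $k$ more on the rest.

This raises a natural question. *How many extra observations does it take to give up the second set of centers, or most of it?*

A better outlier algorithm does not by itself answer the question, because an observed node still needs a center. An adaptive policy that finds a node in an unexpected place can move a center there. It can then spend its remaining observations on the nodes that were relying on that center. The nodes worth observing therefore change with the outcome, and a single batch has to anticipate all outcomes.

**Our Results:** We determine the rate of exchange. Let $OPT$ be the cost of the best adaptive policy with $k$ centers and $C$ observations. For the unassigned version we prove the following.

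1. If $ab\ge kC$, we can find $C+b$ nodes in polynomial time such that observing them, and then opening the best $k+a$ centers, costs at most $18\,OPT$. Choosing the centers in polynomial time loses one more absolute constant (Theorem 3.7).
2. If $\epsilon<1$ and $\epsilon(\beta-1)<1$, then non-adaptive policies with $(1+\epsilon)k$ centers and $\beta C$ observations have unbounded ratio, whatever their running time (Theorem 5.1).
3. If $\epsilon(\beta-1)<1$, for any $\epsilon\ge0$, then no polynomial-time policy with these budgets has a finite ratio, even if it is adaptive. This assumes the Small Set Expansion Hypothesis (SSEH) [17] and $P\ne NP$ (Theorem 6.2).

The achievable ratio thus drops from infinity to an absolute constant exactly at $\beta=1+1/\epsilon$. For example, one extra center can be paid for with $kC$ extra observations. With no extra center, no constant multiple of $C$ is enough.

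The assigned version behaves differently. We give a $6.75$-approximation with exactly $k$ centers and $C$ observations (Theorem 4.1).

The unassigned algorithm, shown in Figure 1, is the dual ascent of Jain and Vazirani [12] on the truncated lengths of [9]. It uses penalties as in [4], with one penalty shared by all possible locations of a node. The new ingredient is Lemma 3.5. It shows that the set we observe can replace *any* set of $C$ outliers, alongside *any* set of centers, if $a$ centers are added. The idea that few centers can prefer another set, because that set would have to cover their payments, is borrowed from core stability in voting [11, 13].

**Previous Results.** The closest result is Theorem 6.1 of [9], described above, and we know of no later improvement to it. Its proof is sketched for the assigned version and solves an outlier problem with $k$ centers and $O(C)$ outliers. Our Theorem 6.2 implies that, under SSEH, this step cannot be carried out efficiently for the unassigned version. The statement in [9] is nevertheless correct, since it follows from the case $a=k$, $b=C$ of Theorem 3.7.

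The outlier approach to observations comes from [8], which treats the assigned $k$-median problem. That paper exhibits a large adaptivity gap when the centers may themselves be uncertain nodes. Our gap occurs with ordinary fixed centers. It also asks for a complexity result showing that a larger observation budget is unavoidable, and Theorem 6.2 is a result of this kind for unassigned clustering. Other minimization problems with observations are studied in [19].

Later work on probabilistic $k$-center, such as [2, 6, 10], does not allow observations. Surianarayanan, Kumar and Sintos [18] study deterministic $k$-center when $C$ groups of points may be discarded. For disjoint groups they use $2k$ centers and discard $2C$ groups. This is a point on our curve, but for a problem in which discarded points need no center and nothing is adaptive.

## 2. PROBLEM STATEMENTS

Let $(\mathcal P,d)$ be a finite metric space, and let $\mathcal T$ be its set of distances, including $0$. There is a set $V$ of $n$ nodes. Node $i$ has a random location $\sigma(i)\in\mathcal P$. The locations are independent, and their distributions are given explicitly. We write $x^+=\max(x,0)$ and $\gamma=e/(e-1)$.

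A *$(k,C)$-policy* observes the locations of at most $C$ nodes, choosing each in light of the earlier answers. It then opens a nonempty set $S\subseteq\mathcal P$ of at most $k$ centers. The policy is *non-adaptive* if the observed set is fixed beforehand. The centers may depend on the answers in either case.

**Unassigned Version:** The cost is $\mathbf E[\max_{i\in V}d(\sigma(i),S)]$.

**Assigned Version:** Together with $S$, the policy outputs a map $\pi:V\to S$. The cost is $\mathbf E[\max_{i\in V}d(\sigma(i),\pi(i))]$.

We assume $k,C\ge1$, and $OPT$ denotes the least cost of a $(k,C)$-policy. Randomization does not lower this cost, so we view an optimal policy as a decision tree. Conditioned on reaching a leaf, the unobserved nodes remain independent with their original distributions. The *cost of a leaf* is the conditional expected cost. Some leaf has cost at most $OPT$.

## 3. UNASSIGNED VERSION

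Fix positive integers $a,b$ with $ab\ge kC$, and let $B=C+b$. We assume $n>B$, since otherwise we observe every node. We first relate the maximum to a truncated sum and define a dual ascent for that sum. We then prove the exchange property and assemble the algorithm.

### 3.1 Truncated Lengths

**Definition 1.** *Following [9], let $\mathcal L_T(u,S)=(d(u,S)-T)^+$. For $U\subseteq V$, let*
$$F(U,S)=\mathbf E\Big[\max_{i\in U}d(\sigma(i),S)\Big],\qquad \mathcal C_T(U,S)=\sum_{i\in U}\mathbf E[\mathcal L_T(\sigma(i),S)].$$
*Both are $0$ when $U$ is empty.*

The next claim collects standard facts, in the forms we need; compare [1, 14, 15].

**Claim 3.1.** *Let $X_i$ be finitely many independent variables with values in $\mathcal T$. Put $F=\mathbf E[\max_iX_i]$ and $G(T)=\sum_i\mathbf E[(X_i-T)^+]$. Then:*

*(a) $F\le T+G(T)$ for every $T\ge0$.*

*(b) $G(F)\le F$.*

*(c) $T+G(T)\le\gamma F$ for some $T\in\mathcal T$.*

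*Proof.* Part (a) holds in every realization. For the other parts, let $q_i(t)=\Pr[X_i>t]$, $\Lambda(t)=\sum_iq_i(t)$ and $x(t)=1-\prod_i(1-q_i(t))$. Then $F=\int_0^\infty x$ and $G(T)=\int_T^\infty\Lambda$.

(b) A variable cannot always exceed its mean, so $x(F)<1$. For $t\ge F$ we have
$$1+\Lambda(t)\le\prod_i(1+q_i(t))\le \frac1{1-x(t)},$$
and hence $\Lambda(t)\le x(t)/(1-x(F))$. Since $x$ is non-increasing, $\int_F^\infty x\le F(1-x(F))$. Integrating gives (b).

(c) Let $T$ be the least $t\ge0$ with $\Lambda(t)\le1$. Then $T\in\mathcal T$ and $T+G(T)=\int_0^\infty\min(1,\Lambda)$. Finally, $\min(1,\Lambda)\le\gamma(1-e^{-\Lambda})\le\gamma x$. □

### 3.2 Dual Ascent with Node Budgets

A *client* is a pair $j=(i,u)$ with weight $p_j=\Pr[\sigma(i)=u]>0$. It belongs to node $i$, and distances from it are measured from $u$. Let $N$ be the number of clients.

**Definition 2.** *Given $T,\lambda\ge0$, put $f=\lambda C/a$. The procedure $\mathbf{Ascent}(T,\lambda)$ keeps a value $\alpha_j$ for each client, subject to*
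$$y_i:=\sum_{j\text{ of node }i}p_j\alpha_j\le\lambda\quad(i\in V),\qquad\quad \sum_jp_j\big(\alpha_j-\mathcal L_T(j,v)\big)^+\le f\quad(v\in\mathcal P).$$
*A node is* saturated*, and a point is* tight*, if its constraint holds with equality. All $\alpha_j$ start at $0$ and rise at unit speed. Client $j$ freezes as soon as its node is saturated or some tight point $v$ has $\mathcal L_T(j,v)\le\alpha_j$.*

From now on $\alpha_j$ and $y_i$ denote final values. The procedure has polynomially many events. Each freezing time is $0$, or a truncated length, or is determined from earlier freezing times by one linear equation. These times therefore solve a triangular linear system and have polynomial bit length. So the procedure runs in polynomial time.

Call $(M_0,S_0)$ *feasible* if $M_0\subseteq V$, $S_0\subseteq\mathcal P$, $|M_0|\le C$ and $1\le|S_0|\le k$.

**Lemma 3.2.** *For every feasible $(M_0,S_0)$, we have $\sum_{i\in V}y_i\le\lambda B+\mathcal C_T(V\setminus M_0,S_0)$.*

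*Proof.* The nodes of $M_0$ contribute at most $\lambda C$. For a client $j$ of any other node, let $s$ be its closest point in $S_0$. Then $\alpha_j\le\mathcal L_T(j,s)+(\alpha_j-\mathcal L_T(j,s))^+$. Summing with weights $p_j$, these clients contribute at most $\mathcal C_T(V\setminus M_0,S_0)+kf$. Finally, $kf=\lambda kC/a\le\lambda b$. □

We will tune $\lambda$ so that $B$ nodes absorb the term $\lambda B$. This requires a quantitative form of continuity; see [3] for continuity properties of the ordinary ascent.

**Lemma 3.3.** *If $\alpha$ and $\alpha'$ are produced by $\mathbf{Ascent}(T,\lambda)$ and $\mathbf{Ascent}(T,\lambda')$, then $\sum_jp_j|\alpha_j-\alpha'_j|\le2^NC|\lambda-\lambda'|$.*

*Proof.* Every constraint has the form $\sum_lp_l(\alpha_l-c_l)^+\le r$, summed over some set of clients. Its right side differs between the two runs by at most $\delta=C|\lambda-\lambda'|$. Order the clients by $\min(\alpha_j,\alpha'_j)$, and let $e_j=p_j|\alpha_j-\alpha'_j|$.

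Fix $j$, and assume by symmetry that $t=\alpha_j\le\alpha'_j$. The constraint that froze $j$ in the first run has $c_j\le t$, and
$$\sum_lp_l(\min(\alpha_l,t)-c_l)^+=r,\qquad \sum_lp_l(\alpha'_l-c_l)^+\le r+\delta.$$
Pass from the first sum to the second. The term of $j$ grows by $e_j$. The term of a later client $l$ does not shrink, because $\alpha'_l\ge t$. The term of an earlier client $l$ shrinks by at most $e_l$. Hence $e_j\le\delta+\sum_{l<j}e_l$, and the lemma follows by induction. □

**Lemma 3.4.** *Given $T\in\mathcal T$ and $\xi>0$, we can find $\lambda>0$ and a set $M$ of $B$ nodes with the following properties. The set $M$ contains every node saturated by $\mathbf{Ascent}(T,\lambda)$, and for every feasible $(M_0,S_0)$,*
$$R:=\sum_{i\notin M}y_i\le\mathcal C_T(V\setminus M_0,S_0)+\xi.$$
*The time is polynomial in the input size and $\log(1/\xi)$.*

*Proof.* At $\lambda=0$ all $n>B$ nodes are saturated. Let $\Delta$ be the diameter of $\mathcal P$. At $\lambda=n\Delta+1$, Lemma 3.2 shows that at most $B$ nodes are saturated.

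Bisect this interval, keeping more than $B$ saturated nodes at the lower end $\lambda'$ and at most $B$ at the upper end $\lambda$. This does not require monotonicity. Stop when $(B+2^NC)(\lambda-\lambda')\le\xi$.

Let $M$ consist of the $B$ nodes with the largest $y_i$ at $\lambda$. It contains all saturated nodes. Comparing $M$ with any $B$ nodes saturated at $\lambda'$, Lemma 3.3 gives
$$\sum_{i\in M}y_i\ge B\lambda'-2^NC(\lambda-\lambda')\ge B\lambda-\xi.$$
Subtract this from the bound of Lemma 3.2. □

### 3.3 The Exchange Property

Suppose another policy observes $M^*$ and opens $S^*$. Its centers need not serve the distributions in $M^*\setminus M$, which we have left unobserved. The next lemma repairs this with $a$ more centers. It makes no assumption on the quality of $S^*$. This matters because an optimal policy may accept a large cost at an unlikely leaf.

**Lemma 3.5.** *Let $T,\lambda,M,R$ be as in Lemma 3.4. For every $M^*\subseteq V$ with $|M^*|\le C$, every nonempty $S^*\subseteq\mathcal P$ and every $\Theta\ge0$, there is a set $X$ of at most $a$ points with*
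$$\mathcal C_{9T+\Theta}(M^*\setminus M,\;S^*\cup X)\le9R+\mathcal C_\Theta(V\setminus M^*,S^*).$$

*Proof.* For a tight point $v$, let $t_v$ be the time at which it became tight. Say that $j$ *pays* $v$ if $\alpha_j>\mathcal L_T(j,v)$. By the freezing rule,
$$j\text{ pays }v\quad\Longrightarrow\quad\alpha_j\le t_v\ \text{ and }\ d(j,v)\le T+\alpha_j.\tag{1}$$
Call a client *free* if its node is not saturated. All clients of $M^*\setminus M$ are free.

*Step 1: Giving clients a home.* As in [12], scan the tight points in order of $t_v$, and keep a point if it shares no payer with a point already kept. Let $I$ be the set of kept points.

A free client $j$ was frozen by a tight point $w$ with $t_w\le\alpha_j$ and $d(j,w)\le T+\alpha_j$. Either $w\in I$, or $w$ shares a payer with an earlier point of $I$. By (1), there is therefore $\phi(j)\in I$ with
$$t_{\phi(j)}\le\alpha_j,\qquad d(j,\phi(j))\le3(T+\alpha_j).$$

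If $v\in I$ has a free payer, let $j_v$ be one with the least $\alpha$, and put $\psi(v)=\phi(j_v)$. In this case $d(v,\psi(v))\le4(T+\alpha_{j_v})$. If $v$ has no free payer, put $\psi(v)=v$. In both cases
$$d(v,\psi(v))\le4(T+t_v).\tag{2}$$

A client pays at most one point of $I$. If $j$ pays $v\in I$, its *home* is $h(j)=\psi(v)$. If $j$ is free and pays no point of $I$, its home is $h(j)=\phi(j)$. Other clients have no home. By the choice of $j_v$, every free client satisfies
$$t_{h(j)}\le\alpha_j,\qquad d(j,h(j))\le5(T+\alpha_j).\tag{3}$$

*Step 2: Choosing $X$.* For $v\in I$, let $A_v$ be the sum of $p_j\alpha_j$ over the clients of $M^*$ with home $v$. Put $z_v=\min(1,A_v/f)$. Then
$$\sum_{v\in I}z_v\le\frac1f\sum_{i\in M^*}y_i\le\frac{\lambda C}{f}=a.$$
Since $a$ is an integer, $z$ is a convex combination of indicator vectors of sets of size at most $a$. Draw $X\subseteq I$ accordingly, so that $\Pr[v\in X]=z_v$. Call $v$ *missed* if neither $v$ nor $\psi(v)$ lies in $X$.

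Let $\mu_v$ be the total weight of the clients of $M^*\setminus M$ with home $v$. Let $\nu_v$ be the total weight of the payers of $v$ whose nodes are outside $M^*$. We claim that
$$\mu_v\Pr[v\text{ is missed}]\le\nu_v.\tag{4}$$
This is clear if $z_v=1$ or $z_{\psi(v)}=1$, so assume both are below $1$. By (3), $\mu_vt_v\le A_v\le f$. Next, $v$ is tight, so its payers contribute $f$ in total. They all have home $\psi(v)$, so those from $M^*$ contribute at most $fz_{\psi(v)}$. By (1), the others contribute at most $\nu_vt_v$. Hence
$$\Pr[v\text{ is missed}]\le1-z_{\psi(v)}\le\nu_vt_v/f.$$
Multiplying by $\mu_v$ proves (4).

*Step 3: Bounding the cost.* Let $j$ be a client of $M^*\setminus M$ with home $v$. If $v$ is not missed, then (2) and (3) give $d(j,X)\le9(T+\alpha_j)$.

If $v$ is missed with positive probability, then $\nu_v>0$ by (4). Let $D_v$ be the least value of $\mathcal L_\Theta(l,S^*)$ over the payers $l$ counted in $\nu_v$, and set $D_v=0$ when there are none. Going through such a payer, (1) and (3) give $d(j,S^*)\le6(T+\alpha_j)+\Theta+D_v$.

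In both cases,
$$\mathcal L_{9T+\Theta}(j,S^*\cup X)\le9\alpha_j+D_v\cdot\mathbf 1[v\text{ is missed}].$$
Sum with weights $p_j$ and apply (4):
$$\mathbf E_X\big[\mathcal C_{9T+\Theta}(M^*\setminus M,S^*\cup X)\big]\le9R+\sum_{v\in I}\nu_vD_v.$$
Distinct points of $I$ have disjoint sets of payers, so the last sum is at most $\mathcal C_\Theta(V\setminus M^*,S^*)$. Some outcome $X$ does at least as well as the expectation. □

### 3.4 The Observation Algorithm

Let $\zeta$ be the least positive distance times $(\min_jp_j)^n$. A deterministic policy has cost either $0$ or at least $\zeta$.

> **Observation Algorithm: Unassigned Version**
>
> 1. For each $T\in\mathcal T$, compute $M$ and $R$ by Lemma 3.4 with $\xi=\zeta/18$.
> 2. Keep the triple $(T,M,R)$ with the least value of $T+R$.
> 3. Observe the nodes of $M$.
> 4. Open $k+a$ centers for the instance in which these nodes are fixed at their observed locations.

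**Figure 1: The algorithm for $k+a$ centers and $C+b$ observations.**

Let $VAL$ be the cost of this policy when Step 4 is solved optimally.

**Lemma 3.6.** $VAL\le3\,OPT+9(T+R)$.

*Proof.* It suffices to exhibit a randomized rule for Step 4 with this cost. Simulate the optimal $(k,C)$-policy. When it asks for a node of $M$, give the observed location. When it asks for any other node, give a fresh independent sample. The simulation reaches each leaf with the same probability as the real policy.

Suppose it reaches a leaf with observed set $M^*$, centers $S^*$ and cost $K$. Put $W=M^*\setminus M$ and $\Theta=F(V\setminus M^*,S^*)$, so that $\Theta\le K$. Open $S=S^*\cup X$, with $X$ given by Lemma 3.5.

Condition on this leaf. The nodes of $M^*\cap M$ are at the locations recorded in the leaf. The true locations of all other nodes played no part in reaching it, so they are independent with their original distributions. Hence the expected maximum distance to $S$ over $V\setminus W$ is at most $K$. For $W$, Claim 3.1(a), Lemma 3.5 and Claim 3.1(b) give
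$$F(W,S)\le9T+\Theta+9R+\mathcal C_\Theta(V\setminus M^*,S^*)\le9(T+R)+2\Theta.$$
The conditional cost is therefore at most $3K+9(T+R)$. Now average over the leaves. □

**Theorem 3.7.** *If $ab\ge kC$, the algorithm in Figure 1 selects $C+b$ nodes in polynomial time, and $VAL\le18\,OPT$. Step 4 can be implemented in polynomial time at the loss of a further factor of at most $15$.*

*Proof.* A leaf of cost at most $OPT$ gives a feasible pair with $F(V\setminus M_0,S_0)\le OPT$. By Claim 3.1(c) and Lemma 3.4, the triple kept in Step 2 has $T+R\le\gamma\,OPT+\xi$. Lemma 3.6 now gives
$$VAL\le(3+9\gamma)\,OPT+\zeta/2\le17.3\,OPT+\zeta/2.$$
If $OPT=0$, then $VAL<\zeta$, so $VAL=0$. Otherwise $\zeta\le OPT$. This proves the first assertion.

For Step 4 we use [9, Theorem 3.2]. Given $T$, $k'$ and demands $w_u\ge0$, which may be scaled into $[0,1]$, it finds in polynomial time a set $S$ of at most $k'$ points with
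$$\sum_uw_u\mathcal L_{9T}(u,S)\le6\min_{|S'|\le k'}\sum_uw_u\mathcal L_T(u,S').$$
Take $k'=k+a$, and let $w_u$ be the expected number of nodes at $u$ in the conditioned instance. Try every $T\in\mathcal T$, and keep the solution with the least value of $9T+\mathcal C_{9T}(V,S)$. By Claim 3.1(a) and (c), its cost is within a factor $9\gamma<15$ of the optimum for that instance. □

The same argument applies to the unassigned $k$-median objective $\mathbf E[\sum_id(\sigma(i),S)]$. Take $T=\Theta=0$ throughout. Then $R\le OPT+\xi$, and the simulation gives $VAL\le2\,OPT+9R$. Hence $VAL\le12\,OPT$.

## 4. ASSIGNED VERSION

An assigned node uses one center whether or not it is observed. Observation only removes the node's own spread, and so there is no trade-off between the two resources.

> **Observation Algorithm: Assigned Version**
>
> 1. For each $T\in\mathcal T$ and each node $i$, find an anchor $u_i\in\mathcal P$ minimizing $r_i=\mathbf E[\mathcal L_T(\sigma(i),u_i)]$. Let $M$ be the $\min(C,n)$ nodes with the largest $r_i$.
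> 2. Keep the $T$, with its anchors and its $M$, that minimizes $T+\sum_{i\notin M}r_i$.
> 3. Observe $M$, and reset $u_i=\sigma(i)$ for $i\in M$.
> 4. Choose $k$ centers by farthest-first traversal [7] of the anchors. Assign $i$ to the center closest to $u_i$.

**Figure 2: The algorithm for $k$ centers and $C$ observations.**

**Theorem 4.1.** *The algorithm in Figure 2 is a non-adaptive $(k,C)$-policy of cost at most $(3\gamma+2)\,OPT\le6.75\,OPT$. The set it observes does not depend on $k$.*

*Proof.* Apply Claim 3.1(c) to the unobserved nodes at a leaf of cost at most $OPT$, measuring each from its assigned center. This shows that the minimum in Step 2 is at most $\gamma\,OPT$. Let $Z=\max_id(\sigma(i),u_i)$, with the anchors as they stand after Step 3. By Claim 3.1(a), $\mathbf E[Z]\le\gamma\,OPT$.

Let $Z^*$ be the maximum distance incurred by the optimal policy on the realization $\sigma$, so that $\mathbf E[Z^*]=OPT$. Its $k$ centers cover our anchors with radius $Z+Z^*$. Farthest-first traversal attains at most twice the radius of any $k$ centers in $\mathcal P$ [7]. Every node is therefore within $Z+2(Z+Z^*)$ of its center. Take expectations. □

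## 5. NON-ADAPTIVE POLICIES

We return to the unassigned version, and show that no choice of a single batch improves the curve of Theorem 3.7.

**Theorem 5.1.** *Let $0\le a\le k-4$ and $b\ge0$ be integers with*
$$(a+2)(b+2k)\le(k-2)(C-k).$$
*For every $\rho$ there is an instance on which every non-adaptive $(k+a,C+b)$-policy, even a randomized one, costs more than $\rho\cdot OPT$.*

Suppose $0\le\epsilon<1$, $\beta\ge1$ and $\epsilon(\beta-1)<1$. Then the hypothesis holds for $a=\lceil\epsilon k\rceil$ and $b=\lceil(\beta-1)C\rceil$, once $k$ is large and $C$ is large in terms of $k$.

In the instance, nearly $C$ observations are needed in the typical outcome. In rare outcomes they are needed elsewhere, to let a few centers move. A non-adaptive policy has to prepare for both, without knowing which centers will move.

*Proof.* Put $m=k-2$, $c=C-m$ and $H=C+b+1$. The hypothesis implies $c\ge3$. For large $\kappa$, let
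$$p=e^{-\kappa/c},\qquad w=(ec)^{-\kappa},\qquad\delta=wp^{c-2}.$$
Constants in $O(\cdot)$ and $\Omega(\cdot)$ do not depend on $\kappa$.

*The instance.* The *base region* consists of a point $o$ and $3k$ other points, all at mutual distance $\delta$. For $g=1,\dots,m$, region $g$ has points $(g,0),\dots,(g,c)$. Distinct points $(g,j)$ and $(g,j')$ are at distance $\max(j,j')^\kappa$. Points in different regions are at distance $H^\kappa$. This is an ultrametric.

There are three kinds of nodes. Each is at $o$ with whatever probability is left over.

- There are $c$ *drifters*. With probability $p$, a drifter goes to a uniformly random one of the $3k$ other base points.
- Each region $g$ has one *visitor*. It goes to $(g,j)$ with probability $p^j$, for $1\le j\le c$.
- Each region $g$ has *residents* numbered $\ell=1,\dots,H$. Resident $\ell$ goes to $(g,0)$ with probability $w\ell^{-\kappa}$.

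*An adaptive policy.* Observe the $m$ visitors. Let $j_g=j$ if the visitor of $g$ is at $(g,j)$, and $j_g=0$ if it is at $o$. Put $J=\sum_gj_g$. The policy will open $o$ and every $(g,j_g)$. This leaves one spare center and $c$ observations.

If $J=0$, observe the drifters, and put the spare center on one that left $o$, if there is any. The cost is zero unless two drifters leave $o$. So this case contributes $O(\delta p^2)=O(wp^c)$.

If $J>0$, observe the first $\lfloor cj_g/J\rfloor$ residents of each region $g$. Put the spare center on one that left $o$, if there is any. Given the vector $(j_g)$, the expected cost has three parts.

- The drifters contribute $O(\delta p)$.
- The observed residents contribute only if two of them leave $o$, which gives $O(w^2c^\kappa)=O(wp^c)$.
- An unobserved resident $\ell$ of region $g$ has $\ell>cj_g/J$, so it contributes at most $w\ell^{-\kappa}j_g^\kappa\le w(J/c)^\kappa$.

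The vector $(j_g)$ has probability at most $p^J\le p$. With $x=J/c$,
$$p^J(J/c)^\kappa=(xe^{-x})^\kappa\le e^{-\kappa}=p^c.$$
There are $O(1)$ vectors and $O(1)$ nodes, so $OPT=O(wp^c)$.

*Non-adaptive policies.* By averaging, it suffices to consider deterministic ones. Suppose some drifter is unobserved. At least $k$ of its $3k$ destinations hold no center, so the cost is at least $\delta p/3=wp^{c-1}/3$.

Otherwise at most $m+b$ residents are observed. Let $\ell_g$ be the first unobserved resident of region $g$, which exists since $H>C+b$. Then $\sum_g\ell_g\le b+2k$. Let $\Gamma$ consist of the $a+2\le m$ regions with the least $\ell_g$. By the hypothesis,
$$\sum_{g\in\Gamma}\ell_g\le\frac{(a+2)(b+2k)}{k-2}\le C-k<c.$$
So with probability at least $p^{c-1}$, the visitor of every $g\in\Gamma$ is at $(g,\ell_g)$. Condition on any such outcome of the visitors, and on all observed nodes. This fixes the centers. We claim that the conditional cost is at least $w$.

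If the base region has no center, an unobserved resident has expected distance at least $H^\kappa/2\ge w$. If some region $g$ has no center, its resident $\ell_g$ has expected distance at least $w\ell_g^{-\kappa}H^\kappa\ge w$.

Otherwise all $m+1$ regions have a center. There are at most $m+a+2$ centers, so some $g\in\Gamma$ has exactly one. If that center is not $(g,\ell_g)$, the visitor is at distance at least $1\ge w$. If it is, resident $\ell_g$ has expected distance at least $w\ell_g^{-\kappa}\ell_g^\kappa=w$. This proves the claim.

Every non-adaptive policy thus costs $\Omega(wp^{c-1})$. The ratio to $OPT$ is $\Omega(1/p)$, which tends to infinity with $\kappa$. □

The restriction to $\epsilon<1$ is necessary. With $2k$ centers and unlimited time, the argument of [9] needs no extra observations. Take a feasible pair with $F(V\setminus M_0,S_0)\le OPT$, observe $M_0$, and open $S_0$ together with $k$ optimal centers for the observed points. This costs at most $2\,OPT$.

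The threshold for non-adaptive policies is therefore $\beta=1+1/\epsilon$ for $0<\epsilon<1$, and it jumps to $\beta=1$ at $\epsilon=1$.

## 6. POLYNOMIAL-TIME POLICIES

For efficient policies there is no such jump, and adaptivity does not move the threshold. We use the following result of Manurangsi.

**Theorem 6.1** ([16, Lemma 9]). *Assume SSEH. For every $\delta>0$, given a bipartite graph with $q$ vertices on each side, it is NP-hard to distinguish the case that it contains $K_{(1/2-\delta)q,(1/2-\delta)q}$ from the case that it contains no $K_{\delta q,\delta q}$.*

**Theorem 6.2.** *Assume SSEH, and fix $\epsilon\ge0$ and $\beta\ge1$ with $\epsilon(\beta-1)<1$. Even when all nonzero distances equal $1$, it is NP-hard to distinguish the following cases.*

*(Yes) Some non-adaptive $(k,C)$-policy has cost $0$.*

*(No) $F(V\setminus M,S)>0$ whenever $|M|\le\beta C$ and $1\le|S|\le(1+\epsilon)k$.*

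*Consequently, unless $P=NP$, no polynomial-time $((1+\epsilon)k,\beta C)$-policy has a finite approximation ratio.*

*Proof.* The hypothesis says that $1-1/\beta<1/(1+\epsilon)$. Choose $t\ge1$ and a multiple $s$ of $2^{-t}$ strictly between these two numbers. Then choose $\eta>0$ with
$$(1+\epsilon)(s+2\eta)\le1-\eta,\qquad\beta(1-s+\eta)\le1-\eta.$$
Take a graph from Theorem 6.1 with $\delta=\eta/t$ and sides $Y,Z$. We may assume that $q$ is large. Say that $y\in Y^t$ and $z\in Z^t$ *conflict* if $y_h$ and $z_h$ are non-adjacent for every $h$.

*The instance.* Put $Q=q^t$ and $D=\lceil2/\eta\rceil$. The points are $D$ copies of each $z\in Z^t$ and one further point $o$, all at mutual distance $1$. The nodes are the tuples $y\in Y^t$. Node $y$ is uniform over $o$ and all copies of the tuples that conflict with it. Set
$$k=\lfloor(s+2\eta)DQ\rfloor,\qquad C=\lfloor(1-s+\eta)Q\rfloor.$$

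*Yes case.* Take a biclique $Y_0\times Z_0$ whose sides have density within $\delta$ of $1/2$. Give $y$ the binary label $(\mathbf 1[y_h\in Y_0])_{h\le t}$, and give $z$ the label $(\mathbf 1[z_h\notin Z_0])_{h\le t}$. If $y$ and $z$ conflict, the label of $z$ is coordinatewise at least that of $y$.

Let $Y'$ and $Z'$ consist of the tuples whose labels are among the $s2^t$ lexicographically largest strings. Tuples in $Y'$ conflict only with tuples in $Z'$. The label of a uniform tuple is within total variation distance $t\delta=\eta$ of a uniform string. So $Y'$ and $Z'$ have density within $\eta$ of $s$.

Observe the nodes outside $Y'$, of which there are at most $C$. Open $o$, all copies of $Z'$, and the observed locations. This uses at most $1+(s+\eta)DQ+Q\le(s+2\eta)DQ$ centers and has cost $0$.

*No case.* We claim that any subsets of $Y^h$ and $Z^h$ of density at least $h\delta$ contain a pair that is non-adjacent in every coordinate. For $h=1$ this is the absence of $K_{\delta q,\delta q}$. For $h>1$, call a first coordinate *heavy* if its fiber in the subset has density at least $(h-1)\delta$. On each side at least a $\delta$ fraction of the vertices are heavy. Pick a non-adjacent heavy pair, and apply induction to their fibers.

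Now let $|M|\le\beta C$ and $|S|\le(1+\epsilon)k$. By the choice of $\eta$, at least $\eta Q$ nodes lie outside $M$, and at least $\eta Q$ tuples of $Z^t$ have a copy outside $S$. By the claim, one of these nodes conflicts with one of these tuples. That node lands outside $S$ with positive probability.

*The consequence.* Run the given policy on the realization in which every node is at $o$, fixing its random bits arbitrarily. Let it observe $M$ and open $S$. In the Yes case a finite ratio forces cost $0$, so $S$ contains the support of every node outside $M$. In the No case it does not. This condition can be tested in polynomial time. □

Both lower bounds also hold for the unassigned $k$-median objective. Its cost is between $1$ and $n$ times the $k$-center cost, and $n$ does not depend on $\kappa$ in Theorem 5.1.

## 7. CONCLUSIONS

In unassigned clustering, extra centers and extra observations can be exchanged along the curve $ab=kC$. A single batch of observations, read off a primal-dual solution, attains this curve. The curve is also the limit imposed by non-adaptivity below $2k$ centers and, under SSEH, by polynomial running time. We have not tried to optimize the constants in the cost.

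Several questions remain. The adaptive policy in Theorem 5.1 uses only two batches, and we do not know the threshold for policies with a fixed number of batches and unlimited time. It would be good to base Theorem 6.2 on $P\ne NP$ alone. Finally, Lemma 3.5 is a statement about weighted clients and makes no use of independence. It may therefore help with correlated nodes, where observing one node also reveals something about the others.
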